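\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort,noadjust]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\transp}{\mathsf{T}}

\begin{document}

\title{Optimal Low-Rank Hankel Approximation of Relaxation Systems in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best Frobenius norm approximation of a finite Hankel matrix by a Hankel matrix of prescribed rank is studied for relaxation systems, i.e., systems with nonnegative poles and residues. The known relaxation by the convex envelope can have an arbitrarily large relative duality gap on this class. Nevertheless, we show that the problem has a hidden convexity. The optimal reduced relaxation systems of all orders are unique solutions of one semi-definite program with two scalar parameters. From this we derive an algorithm that finds a global optimum to accuracy $\varepsilon$ in time polynomial in the size of the data and in $\log(1/\varepsilon)$. The rank is part of the input and is never exceeded, and no singular value gap or pole separation is assumed. The computed model is also optimal among all real models of the same order with an even number of negative real poles. For the $\ell_2$ error of the impulse response, and for the $H_2$ and Hilbert--Schmidt--Hankel norms, it is optimal among all real models of that order.
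\end{abstract}

\section{Introduction}
Low-rank approximation of Hankel matrices is a basic step in model order reduction and system identification, because the rank of a Hankel matrix of impulse response samples is the order of the underlying model. Truncating a singular value decomposition destroys the Hankel structure. The Adamyan--Arov--Krein theorem \cite{aak} overcomes this for infinite matrices in the spectral norm. For finite matrices in the Frobenius norm, one is left with a non-convex problem, which is usually treated by local optimization.

Grussler, Rantzer and Giselsson \cite{grg} proposed to minimize the convex envelope of the cost and the rank constraint (see also \cite{larsson,andersson}). They observed that this $r\ast$ relaxation is exact, for every rank, on a system with poles $0,0.1,\dots,0.9$ and unit residues, and they asked how the characteristics of a system affect the duality gap. Another semi-definite relaxation is exact for data close to a rank deficient matrix \cite{cifuentes}. Methods that always return a global optimum are confined to rank one \cite{knirsch}, or compute all complex critical points of a polynomial system \cite{ottaviani,hanzon,lagauw}, whose number can be exponential.

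The example in \cite{grg} is a \emph{relaxation system} \cite{willems}: its impulse response is a positive combination of decaying exponentials. Such systems describe RC networks, diffusion and viscoelasticity, and their approximation has a long history. Positivity of best exponential sums goes back to Kammler and Braess \cite{kammler,braess}, and least squares fits need not be unique \cite{varah}. In the $H_2$ norm, the critical point is unique if the poles lie in a sufficiently short interval \cite{baratchart}, and the iterative rational Krylov algorithm converges locally \cite{flagg}. Positive semi-definite Hankel matrices have accurate Hankel approximations of polylogarithmic rank \cite{kapralov}. None of these results gives an efficient way to find the best approximation of a prescribed rank.

In this work, we show that this can be done in polynomial time (Theorem~\ref{thm:poly}). Every optimal model satisfies a complementarity condition between a measure and a nonnegative polynomial. The complementarity gap is a concave function of the model. Our main observation is that it becomes strongly convex once the measure is weighted by $x/(1-x)^2$ and two of its moments are fixed (Theorem~\ref{thm:exact}). The reason is that the lengths of the anti-diagonals of a matrix form a concave sequence. The same property shows that complex or unstable poles are of no use in the reduced model, with a possible exception concerning negative real poles (Theorem~\ref{thm:free}).

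Section~\ref{sec:back} states the problem and shows that the $r\ast$ relaxation does not solve it. The convex formulation is derived in Section~\ref{sec:main}, and models with arbitrary poles are treated in Section~\ref{sec:ext}. Section~\ref{sec:comp} contains the algorithm, which is applied to model order reduction in Section~\ref{sec:mor}. Section~\ref{sec:concl} discusses what remains open. Longer proofs are collected in the appendix.

\section{Background}\label{sec:back}
\subsection{Notations}
Sequences $v\in\R^{d+1}$ are indexed by $0,\dots,d$, and $D:=d+2$. For positive weights $w_k$, let
\[
\langle u,v\rangle:=\sum_{k=0}^d w_ku_kv_k,\qquad \|v\|^2:=\langle v,v\rangle .
\]
The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are unweighted. The weights are assumed to be \emph{concave}, i.e.,
\begin{equation}\label{eq:concave}
2w_k\ge w_{k-1}+w_{k+1}\quad(0\le k\le d),\qquad w_{-1}:=w_{d+1}:=0 .
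\end{equation}
We normalize $\min_{0\le k\le d}w_k=1$, so that $1\le w_k\le d+1$. The choice $w_k=1$ gives the $\ell_2$ norm. For $d=n+m-2$, the choice
\begin{equation}\label{eq:hankelw}
w_k=\min\{k+1,\,n,\,m,\,d+1-k\}
\end{equation}
makes $\|v\|$ the Frobenius norm of the Hankel matrix $H(v):=(v_{i+j})\in\R^{n\times m}$.

Real polynomials $F=\sum_{k=0}^dF_kx^k$ are identified with their coefficients. They act on sequences by $F\cdot v:=\sum_kF_kv_k$ and carry the dual inner product $\langle F,G\rangle_\ast:=\sum_kF_kG_k/w_k$, with norm $\|\cdot\|_\ast$.

Fix $\rho\in[1/2,1]$. The cone of moment sequences $(\int x^k\dd\nu)_{k=0}^d$ of positive measures $\nu$ on $[0,\rho]$ is denoted by $\cC_d$. The closed subset obtained from measures with at most $r$ atoms is denoted by $\cR_r$. The locations of the atoms are called \emph{poles}. Note that $H(g)$ has rank at most $r$ for $g\in\cR_r$. All constants hidden in $O(\cdot)$ are absolute.

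\subsection{Problem}
A relaxation system has a realization $A=\mathrm{diag}(s_j)$, $C=B^\transp$ with $s_j\in[0,\rho]$. Its impulse response is
\[
h_k=CA^kB=\int x^k\dd\mu,\qquad \mu=\sum_j\mu_j\delta_{s_j},\quad \mu_j=B_j^2 .
\]

\begin{prob}\label{prob:main}
Given $\mu$ and $r$, find $g^\star\in\cR_r$ such that
\[
\|h-g^\star\|=E_r:=\min_{g\in\cR_r}\|h-g\| .
\]
\end{prob}

If $2r>d$, then Gaussian quadrature gives $E_r=0$. Hence, we assume that $2r\le d$. With the weights \eqref{eq:hankelw}, Problem~\ref{prob:main} is the Hankel approximation problem of \cite{grg} with the requirement that the reduced model is again a relaxation system. The cost of this requirement is examined in Section~\ref{sec:ext}.

\subsection{The $r\ast$ Relaxation}
For $N=H(h)$, it is shown in \cite{grg} that
\begin{equation}\label{eq:rstar}
\min_{\substack{M\text{ Hankel}\\ \mathrm{rank}(M)\le r}}\|N-M\|_F^2\;\ge\;\min_{M\text{ Hankel}}\Big[\|M\|_{r\ast}^2-2\,\mathrm{trace}(N^\transp M)+\|N\|_F^2\Big],
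\end{equation}
where $\|\cdot\|_{r\ast}$ is dual to the $\ell_2$ norm of the $r$ largest singular values. The equality observed there does not extend to all relaxation systems.

\begin{prop}\label{prop:gap}
The ratio of the two sides of \eqref{eq:rstar} is unbounded over $r$ and over square Hankel matrices of relaxation systems with poles in $[0,1/2]$.
\end{prop}

This is proved in Appendix~\ref{app:gap}.

\section{The Two-Parameter Approach}\label{sec:main}
We first derive optimality conditions. The \emph{residual polynomial} of a sequence $g$ is
\[
f_g(x):=\sum_{k=0}^dw_k(h_k-g_k)x^k,\qquad \|f_g\|_\ast=\|h-g\| .
\]
For a list $Z$ of $r$ points in $[0,\infty]$, let $q_Z$ be the product of $x-z$ over its finite entries. Let $\cV_Z$ be the space of multiples of $q_Z^2$ of degree at most $d-2j$, where $j$ is the number of infinite entries. This space has dimension $d+1-2r$ and depends continuously on $Z$. Define $k_{Z,s},f_Z\in\cV_Z$ by
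\[
\langle k_{Z,s},F\rangle_\ast=F(s),\qquad \langle f_Z,F\rangle_\ast=F\cdot h=\int F\dd\mu\qquad\text{for all }F\in\cV_Z .
\]
Thus $f_Z=\sum_j\mu_jk_{Z,s_j}$. We write $E(Z):=\|f_Z\|_\ast$.

\begin{lem}\label{lem:double}
For arbitrary positive weights and every $Z\in[0,\infty]^r$, the following holds.
\begin{enumerate}
\item[(i)] The polynomials $k_{Z,s}/q_Z^2$, $s\ge0$, and $f_Z/q_Z^2$ have nonnegative coefficients.
\item[(ii)] Some $g\in\cR_r$, with poles in the convex hull of the poles of $\mu$, satisfies $\|h-g\|\le E(Z)$. In particular, $E_r\le E(Z)$.
\end{enumerate}
\end{lem}

The comparison with double nodes is a classical device from optimal quadrature and exponential approximation (see \cite{braess}). A proof for our setting is included in Appendix~\ref{app:double}.

\begin{prop}\label{prop:compl}
For arbitrary positive weights, let $g^\star$ solve Problem~\ref{prob:main}, and let $Z\in[0,\rho]^r$ contain its poles. Then $f_{g^\star}=f_Z$. In particular, $f_{g^\star}\ge0$ on $[0,\infty)$, it vanishes with its derivative at the poles of $g^\star$, and $g^\star_0\le h_0$.
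\end{prop}
\begin{proof}
Since $f_Z\cdot g^\star=0$, we have $\langle f_Z,f_{g^\star}\rangle_\ast=f_Z\cdot h=E(Z)^2$. Therefore,
\[
\|f_Z-f_{g^\star}\|_\ast^2=E_r^2-E(Z)^2\le0
\]
by Lemma~\ref{lem:double}(ii). The remaining claims follow from Lemma~\ref{lem:double}(i), the last one by evaluation at $0$.
\end{proof}

Thus $g^\star$ lies in the convex set where $g\in\cC_d$ and $f_g\ge0$ on $[0,\rho]$. On this set it minimizes the nonnegative function $\int f_g\dd\nu=\langle h-g,g\rangle$, where $\nu$ represents $g$. This function is concave. However, $g^\star$ also annihilates $\int\psi f_g\dd\nu$ for any multiplier $\psi\ge0$. We take $\psi(x)=x/(1-x)^2$, which inverts the second difference of a moment sequence.

Let $L\in\R^{(d+1)\times(d+1)}$ be given by $(Lv)_k:=2v_k-v_{k-1}-v_{k+1}$, where $v_{-1}:=v_{d+1}:=0$.

\begin{lem}\label{lem:L}
For concave weights, $\langle Lv,v\rangle\ge\frac14\|Lv\|^2$ for all $v$. Moreover, $\|L^{-1}\|\le D^3$ whenever $1\le w_k\le D$.
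\end{lem}
\begin{proof}
Comparing coefficients gives
\[
2\langle Lv,v\rangle=\sum_{k=-1}^{d}(w_k+w_{k+1})(v_{k+1}-v_k)^2+\sum_{k=0}^d(2w_k-w_{k-1}-w_{k+1})v_k^2 .
\]
The second sum is nonnegative by \eqref{eq:concave}. The first is at least $\frac12\|Lv\|^2$, because $(Lv)_k^2\le2(v_{k+1}-v_k)^2+2(v_k-v_{k-1})^2$. Finally, the smallest eigenvalue of $L$ is $4\sin^2(\pi/(2D))\ge4/D^2$.
\end{proof}

Assume that $\rho<1$, and let $y\in\cC_{d+2}$ consist of the moments of $\tilde\nu:=\nu/(1-x)^2$. Then $g_k=y_k-2y_{k+1}+y_{k+2}$. Consequently, $y$ is determined by $g$ and its two end points $a=(a_0,a_1):=(y_0,y_{d+2})$ through the linear bijection
\[
y(g,a):=\big(a_0,\ \ell(a)-L^{-1}g,\ a_1\big),\qquad \ell(a)_k:=\frac{(d+1-k)a_0+(k+1)a_1}{D}.
\]
The weighted complementarity gap becomes
\begin{equation}\label{eq:Q}
\int xf_g(x)\dd\tilde\nu=\sum_{k=0}^dw_k(h_k-g_k)y_{k+1}=\langle h-g,\ \ell(a)-L^{-1}g\rangle=:Q(g,a).
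\end{equation}
This leads to the following program with parameter $a\in\R^2$:
\begin{equation}\label{eq:Pa}
\begin{aligned}
&\underset{g}{\text{minimize}}&&Q(g,a)\\
&\text{subject to}&&y(g,a)\in\cC_{d+2},\quad f_g\ge0\text{ on }[0,\rho].
\end{aligned}\tag{P$_a$}
\end{equation}

\begin{thm}\label{thm:exact}
Let $\rho<1$. For every $a\in\R^2$, the program \eqref{eq:Pa} has a convex feasible set and a strongly convex cost. For every $r$ and every solution $g^\star$ to Problem~\ref{prob:main}, with $r$-atomic measure $\nu^\star$, the choice
\begin{equation}\label{eq:astar}
a=a(\nu^\star):=\Big(\int\frac{\dd\nu^\star}{(1-x)^2},\ \int\frac{x^{D}\dd\nu^\star}{(1-x)^2}\Big)
\end{equation}
makes $g^\star$ the unique solution to \eqref{eq:Pa}, and the optimal value is zero.
\end{thm}
\begin{proof}
The constraints are convex. The quadratic part of $Q(\cdot,a)$ is $\langle g,L^{-1}g\rangle$, which is at least $\frac14\|g\|^2$ by Lemma~\ref{lem:L}. By \eqref{eq:Q}, the cost is nonnegative on the feasible set. By Proposition~\ref{prop:compl}, $g^\star$ is feasible for \eqref{eq:astar} and has cost zero.
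\end{proof}

Observe that $r$ does not appear in \eqref{eq:Pa}. A single two-parameter family contains the optimal models of all orders.

\section{Extension to Arbitrary Poles}\label{sec:ext}
We say that $g\in\R^{d+1}$ \emph{has order at most $r$} if there is a real polynomial $q\ne0$ of degree at most $r$ such that
\begin{equation}\label{eq:rec}
(qp)\cdot g=0\quad\text{for all polynomials $p$ of degree at most $d-r$}.
\end{equation}
Its poles are the zeros of $q$, counted with multiplicity, together with $r-\deg q$ poles at infinity. The impulse response of every real system of order $r$ has this property. So does every $g$ with $\mathrm{rank}\,H(g)\le r<\min\{n,m\}$ (see \cite{heinig}).

\begin{thm}\label{thm:free}
Let $g$ have order at most $r$. If the number of its negative real poles is even, or if $w_0\ge\dots\ge w_d$, then $\|h-g\|\ge E_r$. In all cases, $\|h-g\|\ge E_{r+1}$.
\end{thm}

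The proof is given in Appendix~\ref{app:free}. For the $\ell_2$ norm, a solution to Problem~\ref{prob:main} is therefore optimal among all Hankel matrices of rank at most $r$. For the Frobenius norm, it could only be beaten by a model with an odd number of negative real poles, and never by more than the gain from one additional state. Such models do not arise by sampling a real continuous-time system of order $r$.

\section{SDP-Representation and Complexity}\label{sec:comp}
The constraints in \eqref{eq:Pa} have standard semi-definite descriptions \cite{karlin}. For even $d$, they read
\[
(y_{i+j})_{i,j=0}^{d/2+1}\succeq0,\qquad(\rho y_{i+j+1}-y_{i+j+2})_{i,j=0}^{d/2}\succeq0,\qquad f_g=\Sigma_0+x(\rho-x)\Sigma_1,
\]
where $\Sigma_0$ and $\Sigma_1$ are sums of squares of degrees at most $d$ and $d-2$. For odd $d$, the multipliers $1$ and $x(\rho-x)$ are replaced by $x$ and $\rho-x$. Hence, \eqref{eq:Pa} is an SDP with matrices of size $O(d)$. It remains to search for the parameter, which leads to our main result.

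\begin{thm}\label{thm:poly}
There is a deterministic algorithm that, given rational concave weights, a rational $\rho\in[1/2,1]$, a measure $\mu$ with rational poles and residues, an order $r$ and $\varepsilon\in(0,1)$, returns a rational $g\in\cR_r$ with
\[
\|h-g\|\le E_r+\varepsilon .
\]
Its running time is polynomial in $d$, the bit size of the data and $\log(1/\varepsilon)$.
\end{thm}

We begin with a normalization. Scale $\mu$ so that $h_0=1$. Let $\gamma:=1/(64D^4)$ and $\beta:=1-\gamma$. Multiply $\rho$ and all poles by $\beta$, and replace $w_k$ by $\beta^{-2k}w_k$. This leaves all approximation errors unchanged. Each weight grows by a factor of at most $1+1/(16D^3)$, so by Lemma~\ref{lem:L} the value of $\langle Lv,v\rangle$ changes by at most $\|Lv\|^2/16$. In the rest of this section, and in the associated proofs, we may thus replace \eqref{eq:concave} by
\begin{equation}\label{eq:normal}
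h_0=1,\qquad \tfrac14\le\rho\le1-\gamma,\qquad1\le w_k\le D,\qquad\langle Lv,v\rangle\ge\tfrac18\|Lv\|^2 .
\end{equation}
Lemma~\ref{lem:double} and Proposition~\ref{prop:compl} remain valid.

An approximate solution to an SDP does not have low rank. The first step is therefore a rounding procedure.

\begin{lem}\label{lem:round}
Let a rational sequence $g'$ and $0<\delta\le1/8$ be given. Assume that $\|g'-g^\star\|_\infty\le\delta$ for some unknown $g^\star\in\cR_r$ with $g_0^\star\le1$. Then one can compute $\hat g\in\cR_r$ with $\|\hat g-g^\star\|_\infty\le5\delta$ in time polynomial in $d$, the bit size and $\log(1/\delta)$. Its residues and poles are rational, and the poles lie in $(0,\rho)$.
\end{lem}

The second step is a grid search over $a$. Gridding a few non-convex directions is a known technique in quadratic programming \cite{vavasis}. The difficulty here is that $E_r$ may be exponentially small, while the accuracy must be relative to $E_r$.

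\begin{lem}\label{lem:list}
Let $\sigma\le E_r<2\sigma$ and $0<\theta\le1/2$. Given $\sigma$ and $\theta$, one can compute a list of sequences $\hat g\in\cR_r$, of the form in Lemma~\ref{lem:round}, such that every solution to Problem~\ref{prob:main} is within distance $\theta\sigma$ of one of them. The time is polynomial in $d$, the bit size, $|\log\sigma|$ and $1/\theta$.
\end{lem}

We use this lemma only with $1/\theta=D^{O(1)}$. The remaining accuracy comes from two local facts.

\begin{lem}\label{lem:chart}
There is an absolute constant $c$ with the following property. Let $\sigma\le E_r<2\sigma$ and $R:=\sigma D^{-c}$. Let $\hat g\in\cR_r$ have poles in $(0,\rho)$ and satisfy $\|h-\hat g\|\le(1+\frac1{4D})E_r$. Then, by linear algebra on the poles and residues of $\hat g$, one obtains a subspace $T\subset\R^{d+1}$ of dimension $2r$, an intersection $P\subset T$ of two closed half-spaces, and a linear matrix-valued map $M$ with $\|M(t)\|\le\|t\|/(8R)$, also for complex $t$, such that
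\[
g(t):=\hat g+(I+M(t))^{-1}t
\]
has these properties:
\begin{enumerate}
\item[(i)] $g(t)\in\cR_r$ for all $t\in P$ with $\|t\|\le R$.
\item[(ii)] Every $g\in\cR_r$ with $\|g-\hat g\|\le R/2$ equals $g(t)$ for some $t\in P$ with $\|t\|\le2\|g-\hat g\|$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:hess}
Let $E_r>0$ and let $g^\star$ solve Problem~\ref{prob:main}. Then $g^\star$ is a stationary point of $\frac12\|h-g\|^2$ on the manifold of sums of $r$ exponentials. At most two eigenvalues of its Hessian, taken with respect to $\langle\cdot,\cdot\rangle$, are smaller than $1/(8D^3)$.
\end{lem}

These lemmas are proved in Appendices~\ref{app:round}--\ref{app:hess}. Together they reduce Problem~\ref{prob:main} to polynomially many minimizations of an analytic function of at most four variables. The details, which complete the proof of Theorem~\ref{thm:poly}, are in Appendix~\ref{app:poly}.

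\section{Model Order Reduction}\label{sec:mor}
Theorem~\ref{thm:poly} covers the example of \cite{grg} for every horizon and every order. It also gives globally optimal reduced models on the infinite horizon, in the $H_2$ norm ($w_k=1$) and in the Hilbert--Schmidt norm of the Hankel operator ($w_k=k+1$).

\begin{cor}\label{cor:inf}
Let $\rho<1$. In either of these two norms, one can compute a relaxation system of order at most $r$ whose error exceeds the infimum over all real stable systems of order at most $r$ by at most $\varepsilon$. The time is polynomial in the bit size of the data, $1/(1-\rho)$ and $\log(1/\varepsilon)$.
\end{cor}
\begin{proof}
Approximate the weights from below by uniform weights of length $2n-1$, or by \eqref{eq:hankelw} with $m=n$, respectively. These agree with the infinite weights for $k<n$.

We first show that no competitor beats all relaxation systems of order $r$. In the $H_2$ case, apply Theorem~\ref{thm:free} for each $n$. This gives $r$-atomic measures of bounded mass which, by Lemma~\ref{lem:double}(ii), may be taken in the convex hull of the poles of $\mu$. A weak limit is no worse than the competitor, by Fatou's lemma.

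In the Hilbert--Schmidt case, choose $b\in(0,1)$ such that $\phi(x)=(x+b)/(1+bx)$ maps all real poles of the competitor into $(0,1)$. Congruence with the unitary operator $p\mapsto\sqrt{\phi'}\,(p\circ\phi)$ on the Hardy space preserves Hankel structure, rank, positivity and the norm, and it moves the poles by $\phi$. Now there are no negative poles, so the same argument applies, and we transform back.

Finally, apply Theorem~\ref{thm:poly} with accuracy $\varepsilon/2$. The result has poles in $[0,\rho]$ and mass at most $h_0+\|h\|+1$. The neglected tail is thus below $\varepsilon/2$ for some $n>r$ that is polynomial in the stated quantities.
\end{proof}

The result also bears on identification. For arbitrary measured data $z$, let $h$ be the projection of $z$ onto $\cC_d$, which is given by an SDP. Then $\|z-g\|^2\ge\|z-h\|^2+\|h-g\|^2$ for all $g\in\cR_r$. Hence, a solution $g^\star$ to Problem~\ref{prob:main} for this $h$ satisfies
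\[
\|z-g^\star\|\le\|z-h\|+E_r\le\sqrt2\min_{g\in\cR_r}\|z-g\|
\]
at every noise level.

\section{Conclusion}\label{sec:concl}
For relaxation systems, optimal Hankel approximation is convex up to two scalar parameters and can be solved globally in polynomial time. This holds although the convex envelope relaxation may be arbitrarily loose on the same class.

The running time bound is a polynomial of high degree, and no claim about practical speed is made. An adaptive search over $a$ would be a natural next step. We do not know whether the parity condition in Theorem~\ref{thm:free} can be dropped for the weights \eqref{eq:hankelw}. Systems with several inputs and outputs also remain open, since Proposition~\ref{prop:compl} relies on counting sign changes.

\appendix
\subsection{Sign Changes}\label{app:signs}
Zero terms are ignored when counting sign changes. We use the following classical facts (see \cite[Part V]{polya} for the first two and \cite[Ch.~II]{karlin} for the third).
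\begin{enumerate}
\item[(S1)] A nonzero function $t\mapsto\sum_jP_j(t)z_j^t$, with $0<z_1<z_2<\cdots$ and real polynomials $P_j$, has fewer than $\sum_j(1+\deg P_j)$ real zeros. If the $P_j$ are constants, it has at most as many zeros as $(P_j)$ has sign changes.
\item[(S2)] Multiplying a nonzero polynomial by $x-z$, $z>0$, increases the number of sign changes of its coefficients. In particular, that number bounds the number of positive zeros.
\item[(S3)] Let $U$ be a $2r$-dimensional space of continuous functions on a compact interval, whose nonzero members have at most $2r-1$ zeros. Then every positive measure on the interval agrees on $U$ with a positive measure that has at most $r$ atoms.
\end{enumerate}
We also need the following consequence.
\begin{enumerate}
\item[(S4)] Let a finitely supported signed measure on $(0,\infty)$ have at most $r$ negative atoms. Then any subsequence of its moments has at most $2r$ sign changes. If it has $2r$, its last nonzero term is positive.
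\end{enumerate}
Indeed, the masses change sign at most $2r$ times, and if they do so $2r$ times, then the rightmost mass is positive. Now apply (S1).

\subsection{Proof of Lemma~\ref{lem:double}}\label{app:double}
\begin{proof}
By continuity and compactness, we may assume that $s$, the entries of $Z$ and the poles of $\mu$ lie in $(0,\infty)$. The orthogonal complement $U$ of $\cV_Z$ consists of the polynomials with coefficients $w_kv_k$, where $v_k=\sum_zP_z(k)z^k$ and $\deg P_z$ is less than twice the multiplicity of $z$ in $Z$.

(i) The coefficients of $k_{Z,s}$ are $w_k(s^k-v_k)$ for such a $v$. By (S1), they change sign at most $2r$ times. By (S2), those of $k_{Z,s}/q_Z^2$ do not change sign. They are nonnegative because $k_{Z,s}(s)=\|k_{Z,s}\|_\ast^2$. Summing over the poles of $\mu$ gives the claim for $f_Z$.

(ii) By (S1) and (S2), nonzero members of $U$ have at most $2r-1$ positive zeros. Apply (S3) on the convex hull of the poles of $\mu$ to obtain a measure $\nu$ with moments $g\in\cR_r$. Then $f_g\perp U$, i.e., $f_g\in\cV_Z$. If $f_g=0$, we are done. Otherwise, its coefficients change sign at least $2r$ times by (S2). By (S4), applied to $\mu-\nu$, they do so exactly $2r$ times and the leading one is positive. Hence $f_g/q_Z^2$ has nonnegative coefficients, and
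\[
\|f_g\|_\ast^2=\int f_g\dd(\mu-\nu)\le\int f_g\dd\mu=\langle f_Z,f_g\rangle_\ast\le E(Z)\|f_g\|_\ast .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}\label{app:free}
\begin{proof}
By Lemma~\ref{lem:L}, $I-\kappa L$ is a contraction in $\|\cdot\|$ for $0\le\kappa\le1/2$. Since $L=L^\transp$, it is also a contraction in $\|\cdot\|_\ast$. Let $\zeta(x):=x+1/x-2$, which is nonnegative for $x>0$. If $u_0=u_d=0$, then $\zeta u=-Lu$, and therefore
\begin{equation}\label{eq:diss}
\|(1+\kappa\zeta)u\|_\ast\le\|u\|_\ast\quad(0\le\kappa\le\tfrac12),\qquad\langle\zeta u,u\rangle_\ast\le0 .
\end{equation}

Suppose that the number of negative poles is even. We build a list $Z$ of length $r$ as follows.
\begin{itemize}
\item A pole in $[0,\infty]$ contributes itself.
\item Two negative poles contribute $0$ and $\infty$.
\item A non-real pair $\lambda,\bar\lambda$ contributes the two positive solutions $z,1/z$ of $\zeta(z)=\omega$, where $\omega:=|\zeta(\lambda)|>0$.
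\end{itemize}
Starting from $F=f_Z$, we now trade the auxiliary zeros for the poles of $g$.

For a non-real pair, write $F=(\zeta-\omega)^2u$, where $u$ contains only the powers $x^2,\dots,x^{d-2}$. Replace $F$ by
\[
(\zeta-\zeta(\lambda))(\zeta-\zeta(\bar\lambda))u=F+c\,\zeta u,\qquad c:=2\omega-2\,\mathrm{Re}\,\zeta(\lambda)\in[0,4\omega].
\]
This polynomial has zeros at $\lambda$ and $\bar\lambda$. Applying \eqref{eq:diss} to $u$ and to $\zeta u$ gives
\[
\|F+c\zeta u\|_\ast^2-\|F\|_\ast^2=2c\langle\zeta u,\ \zeta^2u-2\omega\zeta u+\omega^2u\rangle_\ast+c^2\|\zeta u\|_\ast^2\le c(c-4\omega)\|\zeta u\|_\ast^2\le0 .
\]

For a negative pole $-b$, multiply $F$ by
\[
\frac{(x+b)(1+bx)}{(1+b)^2x}=1+\frac{b}{(1+b)^2}\,\zeta .
\]
This uses up one zero at $0$ and one at $\infty$, so two negative poles use up the double zeros assigned to them. By \eqref{eq:diss}, the norm does not increase.

Each step multiplies $F\ge0$ by a function that is at least $1$ on $(0,1]$, and keeps the zeros assigned to the other poles. The final $F$ is thus of the form $qp$ in \eqref{eq:rec}, with $F\ge f_Z$ on $[0,1]$ and $\|F\|_\ast\le E(Z)$. Hence,
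\[
E(Z)^2=\int f_Z\dd\mu\le F\cdot h=F\cdot(h-g)\le E(Z)\|h-g\|,
\]
and Lemma~\ref{lem:double}(ii) gives $\|h-g\|\ge E_r$.

If the weights are nonincreasing, let each negative pole $-b$ contribute the point $0$ instead, and use the multiplier $(1+b/x)/(1+b)$. It is at least $1$ on $(0,1]$, and it is a contraction because $\|F/x\|_\ast\le\|F\|_\ast$.

Finally, if the number of negative poles is odd, replace $q$ by $(x+1)q$ and $r$ by $r+1$. The claim is trivial if $2(r+1)>d$, and otherwise follows from the even case.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}
Here and in the next proof, we use the ellipsoid method in the following form \cite{gls}. Suppose that a convex set in $\R^n$ has a polynomial-time separation oracle, lies in the ball of radius $2^l$ about the origin, and contains a ball of radius $2^{-l}$. Then a point of the set that minimizes a rational linear function to within $\tau$ can be found in time polynomial in $n$, $l$, the bit size and $\log(1/\tau)$.

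The oracles needed below amount to testing rational matrices for semi-definiteness and univariate polynomials for nonnegativity. Inner balls are obtained by adding a small multiple of Lebesgue measure. Indeed, on a subinterval of $[0,1]$ of length at least $1/8$, its moment vector is at distance at least $2^{-D^{O(1)}}$ from the boundary of the moment cone.

\begin{proof}
Move the poles of $g^\star$ that are below $\delta$ to $\delta$. This gives a measure $\nu^\sharp$ on $[\delta,\rho]$, with at most $r$ atoms, whose moments are within $2\delta$ of $g'$. Consider the convex program
\begin{equation}\label{eq:tube}
\text{minimize}\ \int x^{d+1}\dd\nu\quad\text{subject to}\quad\nu\ge0\text{ on }[\delta,\rho],\quad\Big|\int x^k\dd\nu-g'_k\Big|\le3\delta\quad(0\le k\le d).
\end{equation}
It has a finitely supported solution $\nu^\circ$, and $\nu^\sharp$ satisfies the moment inequalities strictly. Hence, there are Lagrange multipliers $\lambda_k$ such that $F:=x^{d+1}+\sum_k\lambda_kx^k$ is nonnegative on $[\delta,\rho]$ and $\int F\dd\nu^\circ=0$. Moreover, $\lambda_k>0$ only where the upper bound is active, and $\lambda_k<0$ only where the lower bound is active.

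Each nonzero $\lambda_k$ therefore has the sign of the $k$-th moment of $\nu^\circ-\nu^\sharp$. By both parts of (S4), the coefficients of $F$, including the leading one, change sign at most $2r$ times. The same holds for $F-tx^{d+1}$ with $0<t<1$. By (S2), the set of $x\in[\delta,\rho]$ with $F(x)<tx^{d+1}$ consists of at most $r$ intervals. On each of them, the monic polynomial $F$ lies between $0$ and $t$. By Chebyshev's lower bound for monic polynomials, their lengths are at most $4t^{1/(d+1)}$.

Compute the moments of a feasible $\nu$ that is optimal for \eqref{eq:tube} to within $\tau$. Then $\int F\dd\nu\le\tau$, and $\nu$ has mass at most $2$. Let $q$ be monic of degree $r$, with all zeros in $[\delta,\rho]$ and a zero in each of the above intervals. Then
\[
\int q^2\dd\nu\le32\,t^{2/(d+1)}+\frac{\tau}{t\delta^{d+1}}\le2^{-d-1}\delta
\]
for suitable $t$ and $\tau$ of polynomial bit size. The $r$-point Gaussian quadrature rule of $\nu$ integrates $x^k$ with error at most $\binom{k}{2r}\int q^2\dd\nu\le\delta/2$. (If $\nu$ has fewer than $r$ atoms, take $\nu$ itself.) Compute its nodes and weights, and round them into the required form, changing the moments by at most $\delta/2$. The total distance from $g^\star$ is at most $\delta+3\delta+\delta$.
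\end{proof}

\subsection{Proof of Lemma~\ref{lem:list}}\label{app:list}
\begin{proof}
Fix a solution $g^\star$ with measure $\nu^\star$. Write $e:=h-g^\star$, $f:=f_{g^\star}$ and $a^\star:=a(\nu^\star)$. Define the linear map $b:\R^{d+1}\to\R^2$ by $\langle v,\ell(a)\rangle=a^\transp b(v)$. By Proposition~\ref{prop:compl}, both $a^\star$ and $a(\mu)$ lie in $[0,\gamma^{-2}]^2$.

\emph{Step 1: Stability.} Let $y(g,a')\in\cC_{d+2}$ be represented by $\tilde\nu$, and let $f_g\ge-\tau$ on $[0,\rho]$. With $\tilde\nu^\star:=\nu^\star/(1-x)^2$, Proposition~\ref{prop:compl} and \eqref{eq:Q} give
\[
\langle g^\star-g,\ \ell(a'-a^\star)-L^{-1}(g-g^\star)\rangle=\int x(f_g-f)\dd(\tilde\nu-\tilde\nu^\star)\le Q(g,a')+\tau\gamma^{-2}.
\]
By \eqref{eq:normal}, it follows that
\begin{equation}\label{eq:stab}
\tfrac18\|g-g^\star\|^2\le Q(g,a')+(a'-a^\star)^\transp b(g-g^\star)+\tau\gamma^{-2}.
\end{equation}

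\emph{Step 2: A product bound.} We show that
\begin{equation}\label{eq:prod}
\|a^\star-a(\mu)\|_\infty\,\|b(e)\|_1\le\Lambda E_r^2,\qquad\Lambda:=21(D/\gamma)^3 .
\end{equation}
We have $f=q_Z^2p$, where $p$ has nonnegative coefficients and $Z\subset[0,1-\gamma]$. Hence $0\le f'(1)\le df(1)/\gamma$. The entries of $b(e)$ sum to $f(1)$, and the second one equals $(f(1)+f'(1))/D$. Therefore, $\|b(e)\|_1\le3f(1)/\gamma$.

Let $\chi:=\mu-\nu^\star$ and $u_j:=\int(1-x)^{-j}\dd\chi$. The measure $f\chi=f\mu$ is positive and has mass $E_r^2$. Write
\[
f=f(1)-(1-x)G_1=f(1)-(1-x)f'(1)+(1-x)^2G_2 .
\]
Both $\|f\|_1$ and $\|e\|_1$ are at most $DE_r$. The coefficients of $G_1$ are tail sums of those of $f$, and those of $G_2$ are tail sums of those of $G_1$. Thus $|G_j\cdot e|\le D^{j+1}E_r^2$. Integrating $f/(1-x)$ and $f/(1-x)^2$ against $\chi$ yields
\begin{align*}
f(1)|u_1|&\le(\gamma^{-1}+D^2)E_r^2\le2D^2\gamma^{-1}E_r^2,\\
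f(1)|u_2|&\le\gamma^{-2}E_r^2+f'(1)|u_1|+D^3E_r^2\le4D^3\gamma^{-2}E_r^2 .
\end{align*}
Since $x^D=1-D(1-x)+(1-x)^2\sum_{k=0}^d(d+1-k)x^k$, we have
\[
a(\mu)-a^\star=\Big(u_2,\ \ u_2-Du_1+\sum_{k=0}^d(d+1-k)e_k\Big).
\]
Hence $f(1)\|a(\mu)-a^\star\|_\infty\le7D^3\gamma^{-2}E_r^2$, which proves \eqref{eq:prod}.

\emph{Step 3: The search.} Let $\delta:=\theta\sigma/(5D)$. Let $B$ run through the numbers $2^j\gamma^2\sigma^2\le4D\sigma$, $j\ge0$, and put $\eta:=\delta^2/(128B)$. For each $B$, let $a$ run through the points of $a(\mu)+\eta\mathbb{Z}^2$ with
\[
\|a-a(\mu)\|_\infty\le\big(1+1024\Lambda(5D/\theta)^2\big)\eta=\eta+8\Lambda\sigma^2/B .
\]
There are polynomially many pairs $(B,a)$. For each of them, look for $(g,a')$ such that
\begin{equation}\label{eq:feas}
\begin{gathered}
y(g,a')\in\cC_{d+2},\qquad f_g\ge-\gamma^2\eta B\ \text{ on }[0,\rho],\\
\|a'-a\|_\infty\le2\eta,\qquad\|b(h-g)\|_1\le2B,\qquad Q(g,a)\le2\eta B .
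\end{gathered}
\end{equation}
These constraints define a bounded convex set, because $Q$ is evaluated at the fixed point $a$. If a point is found, pass $g$ to Lemma~\ref{lem:round}. Runs that exceed their time bound or give an invalid output are discarded.

Consider the least $B$ with $B\ge\|b(e)\|_1$. It exists since $\|b(e)\|_1\le\|f\|_1\le2D\sigma$. We claim that $\|a^\star-a(\mu)\|_\infty\le8\Lambda\sigma^2/B$. For $j\ge1$, this follows from \eqref{eq:prod}, and for $j=0$ from $\|a^\star-a(\mu)\|_\infty\le\gamma^{-2}$. Thus some grid point satisfies $\|a-a^\star\|_\infty\le\eta$. For this point,
\[
Q(g^\star,a)=(a-a^\star)^\transp b(e)\le\eta B .
\]
So $(g^\star,a^\star)$ satisfies \eqref{eq:feas}, with slack of polynomial bit size in all constraints but the first. The feasible set therefore contains a ball as required by the ellipsoid method.

Any feasible point has $Q(g,a')=Q(g,a)+(a'-a)^\transp b(h-g)\le6\eta B$. By \eqref{eq:stab},
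\[
\tfrac18\|g-g^\star\|^2\le6\eta B+3\eta\cdot3B+\eta B=\tfrac18\delta^2 .
\]
Lemma~\ref{lem:round} now returns $\hat g$ with $\|\hat g-g^\star\|\le D\|\hat g-g^\star\|_\infty\le\theta\sigma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chart}}\label{app:chart}
\begin{proof}
\emph{Step 1: Each pole reduces the error.} We show that
\begin{equation}\label{eq:drop}
E_{r-1}\ge\big(1+\tfrac1{2D}\big)E_r .
\end{equation}
By Carath\'eodory's theorem, we may assume for this purpose that $\mu$ has at most $D$ atoms. Let $Z$ contain the poles of a solution of order $r-1$, so that $E(Z)=E_{r-1}$, and write $k_j:=k_{Z,s_j}$. By Lemma~\ref{lem:double}(i), $\langle k_i,k_j\rangle_\ast\ge0$. Hence $\sum_j\mu_j^2\|k_j\|_\ast^2\le E(Z)^2$ and $\sum_j\mu_j\|k_j\|_\ast\le\sqrt D\,E(Z)$. Since $E(Z)^2=\sum_j\mu_j\langle f_Z,k_j\rangle_\ast$, some $k_j\neq0$ satisfies
\[
\langle f_Z,k_j\rangle_\ast\ge E(Z)\|k_j\|_\ast/\sqrt D .
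\]
Appending $s_j$ to $Z$ gives a subspace of $\cV_Z$ orthogonal to $k_j$. By Lemma~\ref{lem:double}(ii), $E_r^2\le(1-1/D)E_{r-1}^2$, which implies \eqref{eq:drop}.

\emph{Step 2: Test polynomials.} By \eqref{eq:drop}, $\hat g$ has $r$ distinct poles $x_i$ with residues $c_i>0$. We use the elementary fact that if $G(z)=0$, then all coefficients of $G/(x-z)$ are bounded by $\|G\|_1/\max\{1,|z|\}$.

Let $Z_i$ list the poles other than $x_i$, and let $G:=f_{Z_i}/E(Z_i)$. Then
\[
E_{r-1}\le E(Z_i)=G\cdot(h-\hat g)+c_iG(x_i),
\]
so $c_iG(x_i)\ge E_r/(4D)$. If $\deg G=d$, pick a zero $z$ of $G/q_{Z_i}^2$ and replace $G$ by the real part of $G(x)(x_i-z)/(x-z)$. This lowers the degree, keeps the value at $x_i$ and the double zeros in $Z_i$, and results in a norm of at most $D^{O(1)}$. The polynomial $F_i:=(x-x_i)G/(c_iG(x_i))$ has degree at most $d$ and satisfies
\begin{equation}\label{eq:test}
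F_i(x_j)=0,\qquad c_jF_i'(x_j)=\delta_{ij},\qquad\|F_i\|_\ast\le D^{O(1)}/E_r .
\end{equation}

\emph{Step 3: The chart.} Let $T$ consist of the sequences $t_k=\sum_i(\alpha_ix_i^k-c_i\xi_ikx_i^{k-1})$. By \eqref{eq:test}, $\xi_i=-F_i\cdot t$. Put
\[
\varphi_t:=\sum_i\frac{\xi_i}{x-x_i},\qquad q_t:=(1+\varphi_t)\prod_i(x-x_i),\qquad P:=\{t\in T:(-1)^rq_t(0)\ge0,\ q_t(\rho)\ge0\}.
\]
Let $\Pi$ be the orthogonal projection onto the space $V$ of polynomials of degree at most $d$ that vanish at all $x_i$. Define $M(t)$ by
\[
F\cdot M(t)v:=(\varphi_t\Pi F)\cdot v\qquad\text{for all }F,v .
\]
By \eqref{eq:test} and the division bound, $\|M(t)\|\le D^{O(1)}\|t\|/E_r$. This gives the asserted bound for large $c$.

For $F\in V$, we have $F\cdot\hat g=0$ and $F\cdot t=-\sum_ic_i\xi_iF'(x_i)=-(\varphi_tF)\cdot\hat g$. With $v:=g(t)-\hat g$, it follows that
\[
\big((1+\varphi_t)F\big)\cdot g(t)=(\varphi_tF)\cdot\hat g+F\cdot(v+M(t)v)=0 .
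\]
Thus $g(t)$ satisfies \eqref{eq:rec} with $q=q_t$.

To prove (i), let $\Omega$ be the set of real $t$ with $\|t\|\le R$ at which both inequalities defining $P$ are strict. It is convex and contains $0$. For large $c$, \eqref{eq:drop} gives $\|h-g(t)\|<E_{r-1}$ on $\Omega$. The set of $t\in\Omega$ with $g(t)\in\cR_r$ is relatively closed. At such a point, $g(t)$ has $r$ distinct poles with positive residues. By \eqref{eq:rec}, these poles are the zeros of $q_t$, so they lie in $(0,\rho)$. All this persists for nearby $t$, so the set is also relatively open. Hence it equals $\Omega$, and (i) follows by taking the closure.

To prove (ii), let $g=\hat g+v\in\cR_r$. It satisfies \eqref{eq:rec} with a monic $q$ of degree $r$ whose zeros lie in $[0,\rho]$. Write $q=(1+\varphi)\prod_i(x-x_i)$ with $\varphi=\sum_i\xi_i/(x-x_i)$. Testing $g$ with $(1+\varphi)F_i$ gives $\xi_i=-((1+\varphi)F_i)\cdot v$. Hence,
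\[
\|\xi\|_1\le D^{O(1)}(1+\|\xi\|_1)\|v\|/E_r .
\]
For large $c$, the matrix $M$ defined by $\varphi$ as above therefore has norm at most $1$. Let $t:=(I+M)v$. Then $F\cdot t=-(\varphi F)\cdot\hat g$ for all $F\in V$, which means that $t\in T$ and $\varphi_t=\varphi$. Thus $g=g(t)$, $t\in P$ and $\|t\|\le2\|v\|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hess}}\label{app:hess}
\begin{proof}
By \eqref{eq:drop}, $g^\star$ has $r$ distinct poles $x_i$ with residues $c_i>0$. A tangent vector has the form $v_k=v[x^k]$, where
\[
v[\phi]:=\sum_i\big(\alpha_i\phi(x_i)+\beta_i\phi'(x_i)\big).
\]
By Proposition~\ref{prop:compl}, $f:=f_{g^\star}$ satisfies $f(x_i)=f'(x_i)=0$ and $f''(x_i)\ge0$. Hence $g^\star$ is stationary. Differentiating twice with respect to $(c_i,x_i)$ gives the Hessian
\[
\langle\mathcal Hv,\tilde v\rangle=\langle v,\tilde v\rangle-\sum_if''(x_i)\beta_i\tilde\beta_i/c_i .
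\]
Any sum of $r$ exponentials with poles $Z\subset[0,\infty)$ has error at least $E(Z)\ge E_r$. At most one $x_i$ is zero, so the quadratic form of $\mathcal H$ is nonnegative on a half-space. Thus $\mathcal H\succeq0$.

Let $y_k:=v[x^k/(1-x)^2]$, and impose the two linear conditions $y_0=y_{d+2}=0$. Then $\tilde v:=(y_{k+1})_{k=0}^d$ equals $-L^{-1}v$. It is a tangent vector with $\tilde\beta_i=\beta_ix_i/(1-x_i)^2$. Therefore,
\[
-\langle\mathcal Hv,\tilde v\rangle\ge\langle v,L^{-1}v\rangle\ge\tfrac18\|v\|^2 .
\]
Since $\|\tilde v\|\le D^3\|v\|$, we get $\|\mathcal Hv\|\ge\|v\|/(8D^3)$ on a subspace of codimension at most two. This proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}\label{app:poly}
\begin{proof}
We generate polynomially many candidates, discard those that fail or are not in $\cR_r$, and return the best one. If $E_r\le\varepsilon/(10D)$, then Lemma~\ref{lem:round} with $g'=h$ and $\delta=\varepsilon/(10D)$ gives a suitable candidate. Otherwise, since $E_r\le\|h\|\le D$, one of $O(\log(D/\varepsilon))$ powers of two satisfies $\sigma\le E_r<2\sigma$. We try all of them. For each, we apply Lemma~\ref{lem:list} with $1/\theta$ a sufficiently large fixed power of $D$, and process every member of the list as follows.

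It suffices to consider the correct $\sigma$ and a member $\hat g$ within $\theta\sigma$ of a solution $g^\star$. Take the chart of Lemma~\ref{lem:chart}, use orthonormal coordinates on $T$, and let
\[
J(t):=\frac1{2R^2}\sum_kw_k\big(h_k-g(Rt)_k\big)^2 .
\]
This rational function is holomorphic on the complex unit ball and bounded there by some $K=D^{O(1)}$ that does not depend on $\theta$. By Cauchy's estimates, its second and third derivatives have norm $O(K)$ on the ball of radius $1/2$. We take $K$ larger than $32D^3$ and than a sufficiently large absolute constant.

Choose $\theta$ so small that $g^\star=g(Rt^\star)$ with $Rt^\star\in P$ and $\|t^\star\|\le K^{-7}$. The derivative of $g(\cdot)$ differs from the inclusion of $T$ by at most $1/2$, and near $Rt^\star$ it parametrizes the manifold in Lemma~\ref{lem:hess}. Hence $\nabla J(t^\star)=0$, and at most two eigenvalues of $\nabla^2J(t^\star)$ are below $1/K$. Consequently, at most two eigenvalues of $\nabla^2J(0)$ are below $3/(4K)$.

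Let $W$ be spanned by eigenvectors for the two smallest eigenvalues of $\nabla^2J(0)$ and by the two normals of $P$. Write $t=(s,u)\in W\oplus W^\perp$. Then $\dim W\le4$, the constraint $Rt\in P$ involves only $s$, and $A:=\nabla_u^2J(0)\succeq I/(2K)$. The eigenvectors and the normalization of the bases are needed only to accuracy $K^{-O(1)}$, so all coordinates can be taken rational.

For complex $s$ with $\|s\|\le K^{-6}$, consider the map
\[
u\mapsto u-A^{-1}\nabla_uJ(s,u),\qquad\|u\|\le K^{-3}.
\]
Its Lipschitz constant is $O(K^{-1})$, and it moves $u=0$ by $O(K^{-4})$. It is thus a contraction of this ball. Its fixed point $u(s)$ is holomorphic in $s$, real for real $s$, and computable by iteration in time polynomial in the number of required digits. By uniqueness, $t^\star=(s^\star,u(s^\star))$.

The function $s\mapsto J(s,u(s))$ is holomorphic and bounded by $K$ for $\|s\|\le K^{-6}$. On the real cube $\|s\|_\infty\le2K^{-7}$, tensor product interpolation of degree $O(\log(K/\tau))$ therefore approximates it to within $\tau$. A rational polynomial in a fixed number of variables can be minimized over a rational polytope, to within $\tau$, in time polynomial in its degree, the bit size and $\log(1/\tau)$ \cite{bpr}. We minimize the interpolant over the part of the cube allowed by $P$, which contains $s^\star$. This gives a rational $t$ with
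\[
Rt\in P,\qquad\|t\|\le1,\qquad J(t)\le J(t^\star)+4\tau .
\]
By Lemma~\ref{lem:chart}(i), $g(Rt)\in\cR_r$, and $\|h-g(Rt)\|^2\le E_r^2+8R^2\tau$. Since $R\le1$, the choice $\tau=\varepsilon^2/8$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gap}}\label{app:gap}
\begin{proof}
Let $\mu$ be Lebesgue measure on $[0,1/2]$. By Gaussian quadrature, its $n\times n$ moment matrix $N_n$ belongs to a relaxation system of finite order. Let $T_j$ be the sum of all but the $j$ largest eigenvalues of the infinite moment matrix, which is positive and of trace class.

The Cauchy--Schwarz inequality gives $\|N\|_{r\ast}^2\le\sum_{i<r}\sigma_i(N)^2+(\sum_{i\ge r}\sigma_i(N))^2$. Taking $M=N_n$ thus bounds the right-hand side of \eqref{eq:rstar} by $T_{r-1}^2$.

By Theorem~\ref{thm:free}, the left-hand side is at least $E_{r+1}^2$. Let $n\to\infty$. Along a subsequence, optimal measures converge weakly to a measure $\nu$ with at most $r+1$ atoms in $[0,1/2]$. By Fatou's lemma, the limit inferior of $E_{r+1}^2$ along this subsequence is at least
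\[
E^2:=\sum_{k\ge0}(k+1)\Big(\int x^k\dd(\mu-\nu)\Big)^2 .
\]
Let $\Theta$ be a real Blaschke product with $r+1$ zeros in $[0,1/2]$, including the atoms of $\nu$. The functions $x^k\Theta$ are orthonormal in the Hardy space and span a subspace of codimension $r+1$. Hence,
\[
\tfrac34T_{r+1}\le\tfrac34\sum_{k\ge0}\int x^{2k}\Theta^2\dd\mu\le\int\Theta^2\dd(\mu-\nu)\le E\Big(\frac1\pi\int_{|z|<1}|\Theta|^4\dd A\Big)^{1/2},
\]
where $\dd A$ denotes area measure. Since $|\Theta(z)|\le\big(\frac{2|z|+1}{2+|z|}\big)^{r+1}$, the last integral tends to zero as $r\to\infty$. Thus $E/T_{r+1}\to\infty$.

Finally, the coefficients of a polynomial of degree $j$ are at most $2^{O(j+1)}$ times its $L^2(\mu)$ norm. So $T_j\ge\lambda_{\min}(N_{j+1})\ge2^{-O(j+1)}$. It follows that $T_{r-1}/T_{r+1}$ is bounded along an infinite sequence of $r$, and along this sequence $E/T_{r-1}\to\infty$.
\end{proof}

\end{document}
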